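\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm,top=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\uP}{\underline P}
\newcommand{\uQ}{\underline Q}
\newcommand{\ua}{\underline\alpha}
\newcommand{\oa}{\overline\alpha}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathbb E}

\title{Optimal Transport Beyond $\epsilon$-Contamination:\\ A Sharp Obstruction at Vanishing Imprecision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caprio showed that a restricted Kantorovich problem between $\epsilon$-contaminated credal sets reduces to the classical one. We determine how far this reduction extends to other distortion models, allowing all $2$-monotone plans and asking only that it hold as the imprecision vanishes. It already fails for total variation balls. If the balls have atomless centers $P,Q$ and radii $r\ge r'$ that vanish with $r'/r\to\theta$, then the limits of plans are exactly the couplings that dominate $(1-\theta)P\otimes R$ for some probability $R$. Thus a fraction $1-\theta$ of the mass must be sent independently of its origin. For arbitrary convex distortions we give an explicit index $\theta$, and prove that it is exactly the largest mass that a limit plan can move along a map. The classical problem is recovered for all continuous costs if and only if $\theta=1$.
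\end{abstract}

\section{Introduction}\label{intro}

Given probability measures $P$ and $Q$ and a cost $c$, Kantorovich's problem is
\[
K(c)=\min\Big\{\int c\dd\pi:\pi\in\Gamma(P,Q)\Big\},
\]
where $\Gamma(P,Q)$ is the set of couplings. In statistics and machine learning the marginals are seldom known exactly. Each is then replaced by a small neighborhood, described by a lower probability.

Caprio \cite{caprio} formulated Kantorovich's problem for lower probabilities $\uP$ and $\uQ$. A plan is a joint lower probability with these marginals, and its cost is a Choquet integral. When $\uP$ and $\uQ$ are $\epsilon$-contaminations of $P$ and $Q$, and the plans are $\epsilon$-contaminations too, he proved that the problem is the classical one. He left wider classes of plans and of credal sets open.

We allow every $2$-monotone plan. These are exactly the plans whose Choquet integral is a lower expectation, the property that motivates this cost in \cite{caprio}. With no restriction on the plans, the reduction fails even for precise marginals (Appendix \ref{app-choice}). We also ask for much less than equality with the classical problem, namely that the optimal cost converge to $K(c)$ as the neighborhoods shrink to their atomless centers.

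\textbf{Contributions.} We answer two questions.

\textbf{Question 1:} Does this weak form of the reduction hold for total variation balls and pari-mutuel models?

It holds only when the two radii are asymptotically equal. Theorem \ref{thm-vbm} identifies the limit problem for every ratio of the radii, in a family that contains both models and $\epsilon$-contamination. For example, take the total variation balls of radii $2r$ and $r$ around the \emph{same} uniform distribution on $[-1,1]$. The optimal quadratic cost between them tends to $1/4$ as $r\to0$, although one ball contains the other.

\textbf{Question 2:} For which distortion models does it hold, and how much of it survives for the others?

We attach an index $\theta\in[0,1]$ to two vanishing sequences of convex distortions, with no assumption on their shapes or rates. Theorem \ref{thm-general} shows that a limit plan can put mass $\theta$ on the graph of any transport map, and can never put more than $\theta$ on a $P\otimes Q$-null set. In particular, if one marginal is an $\epsilon$-contamination, the reduction holds exactly when the other lies inside a contamination of its own center whose level tends to zero.

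\textbf{Motivation and Related Work.} Radii calibrated from samples of different sizes usually differ by a constant factor. Our results show that this factor alone changes the transport cost at leading order. This matters for the distances and tests between credal sets suggested in \cite{caprio}.

Transport over $2$-monotone plans was introduced by Gal and Niculescu \cite{gal}. B\'erczi et al.\ \cite{berczi} proved, in the language of polymatroids, that such plans always exist. We study which couplings they can approximate. Our construction uses their theorem, the folklore monotonization step in their proof, and the classical tensor product of linear matroids. Ghossoub, Saunders and Zhang \cite{ghossoub} solve the finite problem over all capacities, and Lorenzini, Petturiti and Vantaggi \cite{lorenzini} work with belief functions. In distorted optimal transport \cite{liu}, one distortion is applied to a coupling, so both marginals carry the same distortion. Distortion models in several variables are studied in \cite{destercke}. A different approach minimizes the classical cost over pairs of elements of the two credal sets; see \cite{yu} for a recent instance. It assigns cost zero to the example above. The constraint that appears in our limit is Doeblin's minorization condition from the theory of Markov chains; see \cite{makur}. We know of no earlier determination of these limits.

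\textbf{Structure of the Paper.} Section \ref{back} contains the definitions and three preliminary lemmas. Section \ref{main} constructs plans and proves the two matching obstructions. Section \ref{concl} says what remains open.

\section{Background}\label{back}

Throughout, $\X$ and $\Y$ are compact metric spaces, $P$ and $Q$ are atomless probability measures on them, all sets are Borel, and costs are continuous and nonnegative. The sections of $E\subseteq\X\times\Y$ are $E_x\subseteq\Y$ and $E^y\subseteq\X$.

A set function $\nu$ is \emph{$2$-monotone} if it is increasing, vanishes at $\emptyset$, and is supermodular, that is, $\nu(E\cup E')+\nu(E\cap E')\ge\nu(E)+\nu(E')$. If its total mass is one, it is a coherent lower probability, and the Choquet integral $\int c\dd\nu=\int_0^\infty\nu(\{c\ge t\})\dd t$ is the least expectation of $c$ over its core \cite{schmeidler}. We often use two standard consequences of supermodularity.
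\begin{itemize}
\item[(S1)] The increment $\nu(E\cup D)-\nu(E)$ is nondecreasing in $E$, among sets $E$ disjoint from $D$.
\item[(S2)] For disjoint $E_1,\dots,E_m$, the \emph{defect} $\nu(\bigcup_iE_i)-\sum_i\nu(E_i)$ is nonnegative. It does not decrease if the $E_i$ are enlarged and remain disjoint.
\end{itemize}
The conjugate $\overline\nu(E)=1-\nu(E^c)$ of a $2$-monotone lower probability is increasing and submodular, hence subadditive. We write
\[
\overline\nu(E\mid L)=\overline\nu(E\cup L)-\overline\nu(L).
\]
This is nonincreasing in $L$. As a function of $E$ it is increasing and submodular, so it satisfies (S1) and (S2) with the signs reversed.

\begin{definition}[Distortion Models]
A \emph{distortion} is a continuous, convex, nondecreasing $F:[0,1]\to[0,1]$ with $F(0)=0$. It defines the $2$-monotone lower probability
\[
\uP(A)=F(P(A))\quad\text{for }A\ne\X,\qquad \uP(\X)=1.
\]
The \emph{vertical barrier model} \cite{vbm} with parameters $(b,r)$, where $b>0$ and $0\le r\le b\le1+r$, has $F(s)=(bs-r)_+$.
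\end{definition}

The parameters $(1-\epsilon,0)$ give the $\epsilon$-contamination, $(1,r)$ give the total variation ball of radius $r$, and $(1+r,r)$ give the pari-mutuel model. Below, $\uP$ always comes from $P$ and a distortion $F$, and $\uQ$ from $Q$ and a distortion $G$.

\begin{definition}[$2$-Monotone Kantorovich Problem]
Let $\Gamma_2(\uP,\uQ)$ be the set of $2$-monotone lower probabilities $\ua$ on $\X\times\Y$ with $\ua(A\times\Y)=\uP(A)$ and $\ua(\X\times B)=\uQ(B)$ for all $A,B$. We call its elements \emph{plans}. The problem is to minimize $\int c\dd\ua$ over all plans.
\end{definition}

We use \cite[Theorem 3.3]{berczi} in the following form, obtained by conjugating and rescaling.
\begin{itemize}
\item[(B)] Two $2$-monotone set functions on finite sets, with the same total mass, are the marginals of a $2$-monotone set function on the product.
\end{itemize}
The next three lemmas are routine, and we prove them in Appendix \ref{app-proofs}.

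\begin{lemma}[Finite Partitions Suffice]\label{lem-finite}
Let $h(A,B)$ be any real function of two sets. Suppose that, for every pair of finite partitions of $\X$ and $\Y$, there is a plan on the finite algebra they generate with $\ua(A\times B)\ge h(A,B)$ on its rectangles. Then some $\ua\in\Gamma_2(\uP,\uQ)$ satisfies this bound on all rectangles. In particular, $\Gamma_2(\uP,\uQ)\neq\emptyset$ by \textup{(B)}.
\end{lemma}

\begin{lemma}[Tensor Products]\label{lem-tensor}
Let $p$ and $p'$ be probabilities on two finite sets. Let $\varphi,\psi$ be continuous, concave and nondecreasing on $[0,1]$, with $\varphi(0)=\psi(0)=0$. There is an increasing submodular function $\sigma$ on the product such that $\sigma(A\times B)=\varphi(p(A))\psi(p'(B))$ for all $A,B$.
\end{lemma}

To let the imprecision vanish, fix distortions $F_n,G_n$ that converge uniformly to the identity. Let $\uP_n,\uQ_n$ be their lower probabilities, and put
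\[
K_n(c)=\inf\Big\{\int c\dd\ua:\ua\in\Gamma_2(\uP_n,\uQ_n)\Big\}.
\]
For $\ua_n\in\Gamma_2(\uP_n,\uQ_n)$ and $\pi\in\Gamma(P,Q)$, write $\ua_n\to\pi$ if $\ua_n(A\times B)\to\pi(A\times B)$ for all $A,B$. We call $\pi$ a \emph{limit plan} if some plans converge to it along a subsequence, and \emph{attainable} if some plans converge to it along the whole sequence.

\begin{lemma}[Compactness of Plans]\label{lem-compact}
Every sequence $\ua_n\in\Gamma_2(\uP_n,\uQ_n)$ has a subsequence that converges to some $\pi\in\Gamma(P,Q)$. If $\ua_n\to\pi$, then $\oa_n(A\times B)\to\pi(A\times B)$ for all $A,B$, and $\int c\dd\ua_n\to\int c\dd\pi$ for every cost $c$.
\end{lemma}

\section{Main Results}\label{main}

We first define the index and construct plans. We then prove that the construction gives all the limit plans for vertical barrier models, and the largest possible singular part for general distortions.

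\subsection{The Index and the Construction of Plans}

Let $F'$ denote the right derivative. For $\tau\in(0,1)$ and $\delta\ge0$, put
\[
d_F(\tau)=\tau F'(\tau)-F(\tau),\qquad k_F(\delta)=\inf_{0<s\le1}\frac{F(s)+\delta}{s}.
\]
The tangent to $F$ at $\tau$ passes through $(0,-d_F(\tau))$, and $k_F(\delta)$ is the largest slope of a line through $(0,-\delta)$ that stays below $F$. Both functions are nonnegative and nondecreasing, and $k_F(d_F(\tau))=F'(\tau)$. By convexity, $F_n'(\tau)\to1$ and $d_{F_n}(\tau)\to0$ for every $\tau\in(0,1)$.

\begin{definition}[Index]
Put $\theta_n(\tau)=\min\{k_{F_n}(d_{G_n}(\tau)),\,k_{G_n}(d_{F_n}(\tau))\}$. If $\theta_n(\tau)$ converges for every rational $\tau\in(0,1)$, the sequence $(F_n,G_n)$ has \emph{index}
\[
\theta=\lim_{\tau\downarrow0,\ \tau\in\mathbb Q}\ \lim_{n\to\infty}\theta_n(\tau)\in[0,1].
\]
\end{definition}

Every sequence has a subsequence with an index, by a diagonal argument. The index compares supporting lines of $F_n$ and $G_n$ that have the same intercept. The next lemma turns two such lines into a plan.

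\begin{lemma}[A Plan from Two Supporting Lines]\label{lem-construct}
Let $\tau\in(0,1)$, $\delta\ge0$ and $0\le k\le k'$. Suppose that the lines $ks-\delta$ and $k's-\delta$ lie below $F$ and $G$, respectively, and touch them at points of $[0,\tau]$. Let $\pi\in\Gamma(P,Q)$, let $R$ be a probability on $\Y$, and put $z=k'\pi-(k'-k)P\otimes R$. Assume that
\begin{equation}\label{eq-density}
\pi\le\tau^{-1}P\otimes Q,\qquad 0\le z\le k\tau^{-1}P\otimes Q.
\end{equation}
Then there is $\ua\in\Gamma_2(\uP,\uQ)$ such that, for all $A,B$,
\begin{equation}\label{eq-approx}
\ua(A\times B)\ge k'\pi(A\times B)-|\uP(A)-k'P(A)|-(1-k'+2\delta).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem-finite} we may pass to finite partitions, and so treat $\X$ and $\Y$ as finite sets.

\emph{Splitting the marginals.} Let $F_1$ agree with $F$ up to a point of contact in $[0,\tau]$, and with $ks-\delta$ afterwards. Both $F_1$ and $F-F_1$ are convex, nondecreasing and zero at $0$. Hence $f_1=F_1\circ P$ and $f_2=\uP-f_1$ are $2$-monotone, and
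\[
f_2(\X)=1-k+\delta,\qquad f_2(A)\le P(A)f_2(\X).
\]
Define $G_1,g_1,g_2$ in the same way. As $k'-\delta\le G(1)\le1$, there is $w\in[0,1]$ with $wf_2(\X)=k'-k$.

The functions $\varphi(s)=ks-F_1(s)$ and $\psi(s)=k's-G_1(s)$ are concave, vanish at $0$, and equal $\delta$ on $[\tau,1]$. They are therefore nondecreasing, and
\begin{equation}\label{eq-phi}
\delta\min\{1,s/\tau\}\le\varphi(s)\le ks,\qquad \delta\min\{1,s/\tau\}\le\psi(s)\le k's.
\end{equation}
By Lemma \ref{lem-tensor}, there is an increasing submodular $\sigma$ with $\sigma(A\times B)=\varphi(P(A))\psi(Q(B))/\delta$. If $\delta=0$, then $\varphi=\psi=0$ and we take $\sigma=0$. The function
\[
u(E)=z(E)+w\sum_yR(y)f_2(E^y)-\sigma(E)
\]
is supermodular and vanishes at $\emptyset$. The marginals of $z$ are $kP$ and $k'Q-(k'-k)R$, so
\begin{equation}\label{eq-marg}
u(A\times\Y)=f_1(A)+wf_2(A),\qquad u(\X\times B)=g_1(B).
\end{equation}

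\emph{Making $u$ increasing.} Let $v(E)=\max_{E'\subseteq E}u(E')$. Applying the supermodularity of $u$ to two maximizers shows that $v$ is $2$-monotone. We claim that $v$ still has the marginals \eqref{eq-marg}.

Let $E\subseteq A\times\Y$. By submodularity, then \eqref{eq-phi}, and then \eqref{eq-density},
\begin{align*}
\sigma(A\times\Y)-\sigma(E)&\le\sum_{x\in A}\big[\sigma(\{x\}\times\Y)-\sigma(\{x\}\times E_x)\big]\\
&\le\sum_{x\in A}kP(x)\big(1-Q(E_x)/\tau\big)_+\le z\big((A\times\Y)\setminus E\big).
\end{align*}
Since $f_2$ is increasing, $u(E)\le u(A\times\Y)$.

Now let $E\subseteq\X\times B$ and $D=(\X\times B)\setminus E$. The same three steps give
\[
\sigma(\X\times B)-\sigma(E)\le\sum_{y\in B}k'Q(y)\big(1-P(E^y)/\tau\big)_+\le k'\pi(D).
\]
On passing from $E$ to $\X\times B$, the first two terms of $u$ increase by at least
\[
z(D)+(k'-k)\sum_{y\in B}R(y)\big(1-P(E^y)\big)=k'\pi(D).
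\]
Hence $u(E)\le u(\X\times B)$, which proves the claim.

\emph{Completing the plan.} The remainders $(1-w)f_2$ and $g_2$ both have mass $1-k'+\delta$. By (B) they are the marginals of a $2$-monotone $v'$, and $\ua=v+v'$ is a plan. Finally, $\sigma\le\delta$ and
\[
wf_2(A)\ge f_2(A)-(1-k'+\delta)\ge\uP(A)-kP(A)-(1-k'+\delta).
\]
Therefore $\ua(A\times B)\ge u(A\times B)\ge k'\pi(A\times B)+R(B)[\uP(A)-k'P(A)]-(1-k'+2\delta)$.
\end{proof}

\begin{proposition}[Attainable Plans]\label{prop-attain}
Suppose that $(F_n,G_n)$ has index $\theta$. Let $\pi=\theta\pi_1+(1-\theta)P\otimes R$ belong to $\Gamma(P,Q)$, where $\pi_1$ and $R$ are probabilities. Then $\pi$ is attainable in each of the following cases:
\begin{itemize}
\item[(a)] $R=Q$;
\item[(b)] $\theta<1$ and, for every $\tau$, $d_{G_n}(\tau)\le d_{F_n}(\tau)$ for all large $n$.
\end{itemize}
\end{proposition}

\begin{proof}
For rational $\tau$, put $\delta_n=\min\{d_{F_n}(\tau),d_{G_n}(\tau)\}$ and
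\[
k_n=k_{F_n}(\delta_n)=\min\{F_n'(\tau),k_{F_n}(d_{G_n}(\tau))\},\qquad
k_n'=k_{G_n}(\delta_n)=\min\{G_n'(\tau),k_{G_n}(d_{F_n}(\tau))\}.
\]
Since $\delta_n\le d_{F_n}(\tau)$, the function $(F_n(s)+\delta_n)/s$ is nondecreasing for $s\ge\tau$. So the line $k_ns-\delta_n$ lies below $F_n$ and touches it in $[0,\tau]$, at $0$ if $\delta_n=0$. The same holds for $k_n's-\delta_n$ and $G_n$. Moreover, either $k_n=F_n'(\tau)$ or $k_n'=G_n'(\tau)$. Letting $\tau=\tau_n$ tend to $0$ slowly enough, we obtain
\[
\delta_n\to0,\qquad\min\{k_n,k_n'\}\to\theta,\qquad\max\{k_n,k_n'\}\to1.
\]
In case (b) we can also arrange that $k_n'=G_n'(\tau_n)\to1$, so that $k_n\le k_n'$ for large $n$. In case (a) everything below is symmetric in $\X$ and $\Y$, and we exchange them whenever $k_n>k_n'$. Thus assume $k_n\le k_n'$.

Suppose that a fixed coupling $\pi'$ and a probability $R'$ satisfy \eqref{eq-density} for all large $n$. Then \eqref{eq-approx} gives plans with $\liminf_n\ua_n(A\times B)\ge\pi'(A\times B)$. Every subsequential limit is a probability that dominates $\pi'$, and hence equals it. By Lemma \ref{lem-compact}, $\pi'$ is attainable.

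If $\theta=0$, then $\pi=P\otimes Q$, and \eqref{eq-density} holds with $R'=Q$. Let $\theta>0$. The marginals of $\pi_1$ are $P$ and some $Q_1\le Q/\theta$. Given finite partitions $(A_i)$ and $(B_j)$, and $t\in(0,1)$, put
\[
\widetilde\pi_1=\sum_{i,j}\pi_1(A_i\times B_j)\,P(\cdot\mid A_i)\otimes Q_1(\cdot\mid B_j),\qquad
\pi'=(1-t)\big[\theta\widetilde\pi_1+(1-\theta)P\otimes R\big]+tP\otimes Q,
\]
where the bars denote ordinary conditioning and null cells are omitted. Then $\pi'\in\Gamma(P,Q)$ has bounded density with respect to $P\otimes Q$. Also $\pi'\ge(1-(1-t)\theta)P\otimes R'$ for a probability $R'$, which equals $Q$ in case (a). As $k_n\to\theta>(1-t)\theta$, $k_n'\to1$ and $\tau_n\to0$, condition \eqref{eq-density} holds for large $n$. So $\pi'$ is attainable.

Let $t\to0$, and let the partitions exhaust countable algebras that generate the Borel sets. A diagonal argument gives plans that converge to $\pi$ on the rectangles of these algebras. By Lemma \ref{lem-compact}, they converge to $\pi$.
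\end{proof}

\subsection{The Limit Problem for Vertical Barrier Models}

The next inequality shows that the independent component in Proposition \ref{prop-attain} cannot be avoided.

\begin{lemma}[A Doeblin Inequality]\label{lem-doeblin}
Let $\uP$ and $\uQ$ be vertical barrier models with parameters $(b,r)$ and $(b',r')$. Put $a=r/b$ and $\eta'=1-b'+r'$, and assume $0<a\le1/2$. Let $\ua\in\Gamma_2(\uP,\uQ)$. For every partition $Y_1,\dots,Y_m$ of $\Y$ and all sets $A_1,\dots,A_m$ with $a<P(A_j)\le1-a$,
\[
\sum_{j=1}^m\frac{\oa(A_j\times Y_j)+\eta'}{P(A_j)-a}\ \ge\ b\Big(1-\frac{r'}r\Big).
\]
\end{lemma}

\begin{proof}
Put $\eta=1-b+r$. For nonempty $A$ and $B$,
\[
\oa(A\times\Y)=\min\{1,\eta+bP(A)\},\qquad\oa(\X\times B)=\min\{1,\eta'+b'Q(B)\}.
\]
Fix points $x_0,y_0$, and let $L=\{x_0\}\times\Y$ and $C=\X\times\{y_0\}$. Then $\oa(L)=\eta$, $\oa(C)=\eta'$, and
\begin{equation}\label{eq-rows}
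\oa(A\times\Y\mid L)=bP(A)\quad\text{if }P(A)\le1-a,\qquad\oa(\X\times B\mid C)\le b'Q(B).
\end{equation}

Fix $B$, and let $A,A'$ be disjoint with $P(A\cup A')\le1-a$. The quantity
\[
\oa(A\times B\mid L)+\oa(A'\times B\mid L)-\oa((A\cup A')\times B\mid L)
\]
is nonnegative. By (S2) it is at most its value for $B=\Y$, which is zero. Splitting $\X$ into two halves of measure $1/2$, we obtain a nonnegative, finitely additive $\mu_B$ on $\X$ such that
\[
\mu_B(A)=\oa(A\times B\mid L)\quad\text{whenever }P(A)\le1-a.
\]
Let $N(B)=\mu_B(\X)-\oa(\X\times B\mid L)$, which is nonnegative by subadditivity. If $P(A)=a$, then
\begin{equation}\label{eq-small}
\mu_B(A)=\mu_B(\X)-\oa(A^c\times B\mid L)\ge N(B).
\end{equation}

Put $B_0=\{y_0\}$ and $B_j=Y_j\cup\{y_0\}$. We bound $\sum_{j\ge1}N(B_j)$ from below. Submodularity and \eqref{eq-rows}, applied to each half of $\X$, give
\begin{equation}\label{eq-one}
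\mu_{B_0}(\X)+\sum_{j=1}^m\big[\mu_{B_j}(\X)-\mu_{B_0}(\X)\big]\ge\mu_{\Y}(\X)=b.
\end{equation}
With $L_j=\{x_0\}\times Y_j$, we also have
\begin{align*}
\oa(\X\times B_j\mid L)-\oa(C\mid L)&=\oa(\X\times Y_j\mid C\cup L)\le\oa(\X\times Y_j\mid C\cup L_j)\\
&=\oa(\X\times Y_j\mid C)-\oa(L_j\mid C)\le b'Q(Y_j)-\oa(L_j\mid C).
\end{align*}
Since $\sum_j\oa(L_j\mid C)\ge\oa(L\mid C)$ and $\oa(C\mid L)-\oa(L\mid C)=\eta'-\eta$, summing gives
\begin{equation}\label{eq-two}
\oa(C\mid L)+\sum_{j=1}^m\big[\oa(\X\times B_j\mid L)-\oa(C\mid L)\big]\le b'+\eta'-\eta.
\end{equation}
Subtract \eqref{eq-two} from \eqref{eq-one} to get
\[
\sum_{j=1}^mN(B_j)\ge(m-1)N(B_0)+(b+\eta)-(b'+\eta')\ge r-r'.
\]
The set $A_j$ contains $\lfloor P(A_j)/a\rfloor$ disjoint sets of measure $a$. So \eqref{eq-small} gives
\[
\oa(A_j\times Y_j)+\eta'\ge\mu_{B_j}(A_j)\ge\frac{P(A_j)-a}{a}\,N(B_j).
\]
Divide by $P(A_j)-a$ and sum over $j$.
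\end{proof}

For $\theta\in[0,1]$, let
\[
\Gamma^\theta(P,Q)=\{\pi\in\Gamma(P,Q):\pi\ge(1-\theta)P\otimes R\text{ for some probability $R$ on }\Y\}.
\]
Thus $\Gamma^1(P,Q)=\Gamma(P,Q)$ and $\Gamma^0(P,Q)=\{P\otimes Q\}$.

\begin{theorem}[The Limit Is Doeblin-Constrained Transport]\label{thm-vbm}
Let $\uP_n$ and $\uQ_n$ be vertical barrier models whose parameters $(b_n,r_n)$ and $(b_n',r_n')$ tend to $(1,0)$. Suppose that $r_n'\le r_n$ and $r_n'/r_n\to\theta$, with $0/0=1$. Then the limit plans are exactly the elements of $\Gamma^\theta(P,Q)$, and all of them are attainable. For every cost $c$,
\[
\lim_{n\to\infty}K_n(c)=\min\Big\{\int c\dd\pi:\pi\in\Gamma^\theta(P,Q)\Big\}.
\]
\end{theorem}

\begin{proof}
For fixed $\tau$ and large $n$, we have $d_{F_n}(\tau)=r_n$ and $d_{G_n}(\tau)=r_n'$. Also $k_{F_n}(r_n')=b_nr_n'/r_n$ and $b_n'\le k_{G_n}(r_n)\le1+r_n$. So the index is $\theta$. Every element of $\Gamma^\theta(P,Q)$ is attainable, by Proposition \ref{prop-attain}(b) if $\theta<1$ and by (a) if $\theta=1$.

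Conversely, let $\pi$ be a limit plan. We may assume $\theta<1$. Put
\[
\ell(B)=\inf\{\pi(A\times B)/P(A):0<P(A)<1\}.
\]
Lemmas \ref{lem-doeblin} and \ref{lem-compact} give $\sum_j\ell(Y_j)\ge1-\theta$ for every finite partition of $\Y$. Let $\lambda(B)$ be the infimum of $\sum_j\ell(B_j)$ over finite partitions $(B_j)$ of $B$. Since $\ell$ is superadditive, refining a partition does not increase this sum, so $\lambda$ is finitely additive. Since $0\le\lambda\le\ell\le Q$, it is a measure. We have $\lambda(\Y)\ge1-\theta$, and $\pi(A\times B)\ge P(A)\lambda(B)$ for all $A,B$. Hence $\pi\ge P\otimes\lambda$ and $\pi\in\Gamma^\theta(P,Q)$.

By Lemma \ref{lem-compact}, $\limsup_nK_n(c)\le\int c\dd\pi$ for every attainable $\pi$. Applied to nearly optimal plans, the same lemma gives $\liminf_nK_n(c)=\int c\dd\pi$ for some limit plan $\pi$. The formula follows.
\end{proof}

Two $\epsilon$-contaminations have $r_n=r_n'=0$, so they give the classical limit whatever their levels. An $\epsilon$-contamination and a total variation ball of positive radius have $\theta=0$, and the only limit plan is $P\otimes Q$. In between, the optimal limit plan is itself a contamination of a transport map, at the fixed level $1-\theta$.

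\begin{corollary}[Contaminated Brenier Maps]\label{cor-brenier}
In Theorem \ref{thm-vbm}, let $\X,\Y\subset\mathbb R^d$, let $P$ have a Lebesgue density, and let $c(x,y)=|x-y|^2$ and $\theta>0$. Every minimizer of the limit problem has the form
\[
\theta\,(\mathrm{id},\nabla u)_\#P+(1-\theta)\,P\otimes R
\]
with $u$ convex. If $P=Q$ is uniform on $[-1,1]$, then $K(c)=0$, whereas
\[
\lim_{n\to\infty}K_n(c)=\frac{(1-\theta)(2-\theta)}3.
\]
\end{corollary}

\begin{proof}
If $\theta\pi_1+(1-\theta)P\otimes R$ is a minimizer, then $\pi_1$ is optimal between $P$ and its own second marginal $Q_1$. Brenier's theorem \cite{brenier} gives the first claim.

In the uniform case the cost of $\theta\pi_1+(1-\theta)P\otimes R\in\Gamma(P,Q)$ is $2/3-2\theta\int xy\dd\pi_1$. The Legendre transform of $u(x)=\theta x^2/2+(1-\theta)|x|$ is $u^*(y)=(|y|-1+\theta)_+^2/(2\theta)$. Since $u^*\ge0$ and $\theta Q_1\le Q$,
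\[
\theta\int xy\dd\pi_1\le\theta\int u\dd P+\int u^*\dd Q=\frac{\theta^2}3+\frac{\theta(1-\theta)}2.
\]
Equality holds for $\pi_1=(\mathrm{id},u')_\#P$, with $R$ uniform on $[\theta-1,1-\theta]$.
\end{proof}

\begin{remark}[An Explicit Plan and a Duality Gap]
Pari-mutuel distortions can be written $F(s)=(s-a)_+/(1-a)$ and $G(s)=(s-a')_+/(1-a')$. Let $t=a'/a\le1$, and let $t\pi_1+(1-t)P\otimes R\in\Gamma(P,Q)$. Then
\[
\ua(E)=G\Big(t\pi_1(E)+(1-t)\int F(P(E^y))\,R(\mathrm dy)\Big)
\]
is a plan. Indeed, a convex nondecreasing function of an increasing supermodular function is supermodular, and $G(ts+(1-t)F(s))=F(s)$. This plan and its marginals are continuous along monotone sequences of sets, so the example lies in the setting of \cite{gal}. If $\phi(x)+\chi(y)\le c(x,y)$, then $\int\phi\dd\uP+\int\chi\dd\uQ\le K(c)$. Corollary \ref{cor-brenier} therefore shows that the duality formula stated at the end of \cite[Section 4]{gal} fails for these marginals, with a gap that does not vanish with the imprecision.
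\end{remark}

\subsection{General Distortion Models}

Lemma \ref{lem-doeblin} relies on $F$ being affine beyond a small threshold. A general distortion, such as $s^{1+\gamma}$, spreads its curvature over many scales. The next lemma adds up the contributions of all scales, with an error that does not depend on their number.

\begin{lemma}[A Multiscale Bound on Matched Blocks]\label{lem-scales}
Let $\ua\in\Gamma_2(\uP,\uQ)$ and $\tau\in(0,1)$. Let $q\ge1$ be an integer, and put $M=4^q$ and $\Phi(s)=F(s)/s$. Let $X_1,\dots,X_M$ be disjoint with $P(X_i)=p>0$, and let $Y_1,\dots,Y_M$ be disjoint with $Q(\bigcup_iY_i)\le\tau$. Then
\[
\frac1{Mp}\sum_{i=1}^M\ua(X_i\times Y_i)\le k_F(d_G(\tau))+\frac3q+\Phi(p)-\Phi(p/M).
\]
\end{lemma}

\begin{proof}
Put $\delta=d_G(\tau)$. The function $\Phi$ is nondecreasing with values in $[0,1]$. It suffices to prove the bound with $\Phi(s_0)+\delta/s_0$ in place of $k_F(\delta)$, for each $s_0\in(0,1]$ with $s_0/p$ rational. The left side is at most $\Phi(p)\le1$, so we may assume $s_0<p/M$ and $\delta/s_0\le1$.

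Cut every $X_i$ into cells of a common measure $h$, chosen so that $s_0$ and $p/M$ are multiples of $h$. For a positive multiple $s\le p$ of $h$, let $A_i(s)$ be a uniformly random union of $s/h$ cells of $X_i$. Put
\[
W_i(s)=\frac1s\,\E\,\ua(A_i(s)\times Y_i),\qquad W(s)=\frac1M\sum_iW_i(s).
\]
We must bound $W(p)$. Clearly $W\le\Phi$. By (S1), the expected gain from adding a random cell is nondecreasing in the number of cells already present, so $W$ is nondecreasing. Splitting $X_i$ at random into $M$ equal parts and using (S2) gives
\begin{equation}\label{eq-top}
W(p)-W(p/M)\le\Phi(p)-\Phi(p/M).
\end{equation}

\emph{One change of scale.} We claim that, for $s<p/M$ and integers $2\le m\le M/2$,
\begin{equation}\label{eq-step}
W(ms)\le W(s)+\frac\delta s+2\big[\Phi(2ms)-\Phi(ms)\big].
\end{equation}
Fix a set $I$ of $m$ indices. Take independent $A_i=A_i(s)$ for $i\in I$, and put $A=\bigcup_{i\in I}A_i$ and $A_{-i}=A\setminus A_i$. Bounding $G$ below by its tangent at $Q(\bigcup_{i\in I}Y_i)\le\tau$ shows that the defect of $(Y_i)_{i\in I}$ under $\uQ$ is at most $m\delta$. By (S2),
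\[
\ua\Big(\bigcup_{i\in I}A_i\times Y_i\Big)\le\sum_{i\in I}\ua(A_i\times Y_i)+m\delta.
\]
For $S\subseteq X_i$, define
\[
D_i(S)=\ua\big((A_{-i}\cup S)\times\Y\big)-\ua\big((A_{-i}\times\Y)\cup(S\times Y_i)\big).
\]
Add the sets $A_i\times Y_i^c$ to $\bigcup_{i\in I}A_i\times Y_i$ one at a time, until $A\times\Y$ is reached. By (S1), the increment from $A_i\times Y_i^c$ is at most $D_i(A_i)$. Taking expectations,
\begin{equation}\label{eq-up}
F(ms)\le s\sum_{i\in I}W_i(s)+m\delta+\sum_{i\in I}\E D_i(A_i).
\end{equation}

Now fix $i\in I$. Choose disjoint unions of cells $S_1,\dots,S_m\subseteq X_i\setminus A_i$, each of measure $s$, uniformly at random, and let $S$ be their union. There is room because $(m+1)s\le p$. Starting from $A\times\Y$, first add $S\times Y_i$, and then add the sets $S_l\times Y_i^c$ one at a time. By (S1),
\[
F(2ms)-F(ms)\ge\ua(S\times Y_i)+\sum_{l=1}^mD_i(S_l).
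\]
Each $S_l$ has the law of $A_i$, and both are independent of $A_{-i}$. The set $S$ has the law of $A_i(ms)$. Hence
\[
F(2ms)-F(ms)\ge ms\,W_i(ms)+m\,\E D_i(A_i).
\]
Average over $i\in I$ and use \eqref{eq-up} to get
\[
F(2ms)-2F(ms)\ge s\sum_{i\in I}\big[W_i(ms)-W_i(s)\big]-m\delta.
\]
Averaging over $I$ and dividing by $ms$ proves \eqref{eq-step}.

\emph{Choosing the scales.} As long as $s_j<p/M$, put $s_{j+1}=m_js_j$, where $m_j$ minimizes $\Phi(2ms_j)-\Phi(ms_j)$ over $m\in\{2^q,2^{q+1},\dots,2^{2q-1}\}$. These $q$ differences telescope, so
\[
\Phi(2m_js_j)-\Phi(m_js_j)\le\frac1q\big[\Phi(4^qs_j)-\Phi(2^qs_j)\big].
\]
Since $s_{j+1}\ge2^qs_j$, the intervals $[2^qs_j,4^qs_j]$ have disjoint interiors. The right sides therefore sum to at most $1/q$. Also $\sum_{j\ge1}\delta/s_j\le2^{1-q}\le1/q$. The process stops at some $s_J\in[p/M,p]$. Summing \eqref{eq-step} gives
\[
W(p/M)\le W(s_J)\le\Phi(s_0)+\frac\delta{s_0}+\frac3q,
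\]
and \eqref{eq-top} completes the proof.
\end{proof}

\begin{theorem}[The Index Is the Largest Mass Moved by a Map]\label{thm-general}
Suppose that $(F_n,G_n)$ has index $\theta$.
\begin{itemize}
\item[(i)] Every limit plan $\pi$ satisfies $\pi(Z)\le\theta$ for every $P\otimes Q$-null set $Z$, and in particular for the graph of every measurable map $\X\to\Y$.
\item[(ii)] For every $\pi_1\in\Gamma(P,Q)$, the coupling $\theta\pi_1+(1-\theta)P\otimes Q$ is attainable. So the bound in \textup{(i)} is attained on the graph of every $T$ with $T_\#P=Q$.
\item[(iii)] $K_n(c)\to K(c)$ for every cost $c$ if and only if $\theta=1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Graphs are null because $Q$ is atomless. Let $\ua_n\to\pi$ along a subsequence, let $Z$ be null, and let $0\le t<\pi(Z)$. Write $\pi_x$ for the conditional law of $y$ given $x$. The set
\[
S=\{x:Q(Z_x)=0,\ \pi_x(Z_x)>t\}
\]
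has positive measure. Fix a rational $\tau$ and $M=4^q$. For $x'\in S$ we have $\int\pi_x(Z_{x'})P(\mathrm dx)=Q(Z_{x'})=0$. So almost every $(x_1,\dots,x_M)\in S^M$ satisfies $\pi_{x_i}(Z_{x_j})=0$ for all $i\ne j$.

For such a tuple, the sets $Z_{x_i}\setminus\bigcup_{j\ne i}Z_{x_j}$ are disjoint and $Q$-null, and the $i$th has $\pi_{x_i}$-mass above $t$. Pass to compact subsets with the same properties. These have disjoint open neighborhoods $Y_i$ with $Q(\bigcup_iY_i)\le\tau$, each a finite union of members of a fixed countable base. There are only countably many such tuples $(Y_i)$. Hence, for one of them, all the sets $\{x:\pi_x(Y_i)>t\}$ have positive measure. As $P$ is atomless, they contain disjoint subsets $X_i$ of a common measure $p>0$, and then $\pi(X_i\times Y_i)\ge tp$.

Apply Lemma \ref{lem-scales} to $\ua_n$. Since $F_n(s)/s\to1$ for fixed $s>0$, along the subsequence we get
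\[
t\le\liminf_nk_{F_n}(d_{G_n}(\tau))+3/q.
\]
Let $q\to\infty$, and repeat the argument with $\X$ and $\Y$ exchanged. This gives $t\le\lim_n\theta_n(\tau)$ for every rational $\tau$, and so $t\le\theta$.

(ii) This is Proposition \ref{prop-attain}(a).

(iii) By Lemma \ref{lem-compact}, $\liminf_nK_n(c)=\int c\dd\pi\ge K(c)$ for some limit plan $\pi$. If $\theta=1$, then (ii) gives $\limsup_nK_n(c)\le K(c)$.

Let $\theta<1$. There is a continuous $u:\X\to\mathbb R$ whose law under $P$ is atomless. To see this, take $u(x)=\sum_i2^{-i}\xi_i\operatorname{dist}(x,x_i)$, with $(x_i)$ dense and the $\xi_i$ independent and uniform on $[0,1]$. Any two distinct points almost surely get distinct values, and Fubini's theorem applies. Choose $v:\Y\to\mathbb R$ in the same way, and let $c(x,y)=(u(x)-v(y))^2$.

Every coupling of the laws of $u$ and $v$ lifts to an element of $\Gamma(P,Q)$. So each optimal coupling for $c$ induces the monotone coupling of these laws. It is thus concentrated on a set $\{v(y)=T(u(x))\}$, which is $P\otimes Q$-null. By (i), no limit plan is optimal, and $\liminf_nK_n(c)>K(c)$.
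\end{proof}

\begin{corollary}[Transport to an $\epsilon$-Contamination]
Let $\uQ_n$ be the $\epsilon_n$-contamination of $Q$, with $\epsilon_n\to0$. Let $e_n$ be the least $e$ such that the core of $\uP_n$ lies in the $e$-contamination of $P$. If $e_n\to e_\infty$, the index is $1-e_\infty$. Moreover, $K_n(c)\to K(c)$ for every cost $c$ if and only if $e_n\to0$.
\end{corollary}

\begin{proof}
The inclusion of cores means that $F_n(s)\ge(1-e)s$ for all $s$, so $1-e_n=k_{F_n}(0)$. Here $d_{G_n}=0$ and $k_{G_n}(d_{F_n}(\tau))\to1$, which gives the index. Apply Theorem \ref{thm-general}(iii) along subsequences on which $e_n$ converges.
\end{proof}

The index need not be a ratio of radii. Take $F_n(s)=s^{1+\gamma_n}$ with $\gamma_n\downarrow0$, and a total variation ball of radius $r_n=e^{-\lambda/\gamma_n}$ with $\lambda>0$. For large $n$ we have $k_{F_n}(r_n)=(1+\gamma_n)(r_n/\gamma_n)^{\gamma_n/(1+\gamma_n)}$, and the index is $e^{-\lambda}$.

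\section{Conclusion}\label{concl}

Among distortion models with atomless centers, the reduction of \cite{caprio} extends to $2$-monotone plans in the limit exactly when the index is one. For vertical barrier models we found the whole limit problem. For general distortions we found the largest mass that can be moved by a map.

We have not described all the limit plans for general distortions of index below one, and we have not given rates of convergence. It also remains open whether a comparable index exists for $2$-monotone lower probabilities that are not distortions.

\appendix

\section{On the Choice of $2$-Monotone Plans}\label{app-choice}

The Choquet integral of a coherent lower probability equals the lower expectation over its core for all bounded measurable functions if and only if the lower probability is $2$-monotone \cite{schmeidler}. The restricted plans of \cite[Section 3.3]{caprio} are $2$-monotone. We give the whole space mass one, which leaves their cores unchanged.

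If all coherent lower probabilities are admitted as plans, the classical value is lost even without imprecision. Let $P$ be uniform on $[0,2]$, let $Q$ be uniform on $[1,3]$, and let $c(x,y)=|x-y|$, so that $K(c)=1$. One coupling shifts all the mass by $1$. Another fixes $[1,2]$ and shifts $[0,1)$ by $2$. Their lower envelope has marginals $P$ and $Q$, and its Choquet cost is $1/2$.

\section{Proofs of the Preliminary Lemmas}\label{app-proofs}

\begin{proof}[Proof of Lemma \ref{lem-finite}]
Extend each finite plan by $E\mapsto\ua(E^\circ)$, where $E^\circ$ is the union of the product cells contained in $E$. Since $(E\cap D)^\circ=E^\circ\cap D^\circ$ and $(E\cup D)^\circ\supseteq E^\circ\cup D^\circ$, the extension is $2$-monotone. Order the pairs of partitions by refinement. By Tychonoff's theorem, the extensions have a cluster point for setwise convergence. Each required equality or inequality involves finitely many sets and holds for all sufficiently fine partitions, so it holds at the cluster point.
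\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-tensor}]
The conclusion is preserved under nonnegative linear combinations in $\varphi$, and likewise in $\psi$. Since $0\le\sigma\le\varphi(1)\psi(1)$, it is also preserved under uniform limits of $\varphi,\psi,p,p'$. So we may assume that $\varphi(s)=\min\{s,a\}$ and $\psi(s)=\min\{s,a'\}$, and that $a$, $a'$ and all the weights are multiples of $1/N$.

Take $N$ vectors in general position in $\mathbb R^{Na}$. Give $Np(x)$ of them to each point $x$, and let $V_x$ be their span. Then $\dim\sum_{x\in A}V_x=N\varphi(p(A))$. Construct $V_y'\subseteq\mathbb R^{Na'}$ in the same way. The function
\[
\sigma(E)=N^{-2}\dim\sum_{(x,y)\in E}V_x\otimes V_y'
\]
is increasing and submodular, and has the required values on rectangles.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-compact}]
Choose a subsequence along which $\ua_n(A\times B)$ converges for all $A,B$ in countable algebras that generate the Borel sets. By (S1), $|\ua_n(E)-\ua_n(E')|\le\oa_n(E\triangle E')$. By subadditivity,
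\[
\limsup_n|\ua_n(A\times B)-\ua_n(A'\times B')|\le P(A\triangle A')+Q(B\triangle B').
\]
So the subsequence converges on all rectangles.

For disjoint $A,A'$, (S2) bounds the defect of $A\times B$ and $A'\times B$ by $\uP_n(A\cup A')-\uP_n(A)-\uP_n(A')$, which tends to zero. The limit is therefore additive in $A$, and likewise in $B$. It has marginals $P$ and $Q$, so it is a Radon measure in each argument. A nonnegative function of rectangles that is a Radon measure in each argument extends to a Radon measure on the product \cite[Theorem 2.1.10]{bcr}. This gives $\pi\in\Gamma(P,Q)$.

Suppose now that $\ua_n\to\pi$, and let $E$ be a finite union of rectangles. Superadditivity gives $\liminf_n\ua_n(E)\ge\pi(E)$, and the same holds for $E^c$. Since $\ua_n(E)\le\oa_n(E)=1-\ua_n(E^c)$, both $\ua_n(E)$ and $\oa_n(E)$ tend to $\pi(E)$. Hence the Choquet integrals converge for every function that is constant on the cells of a finite product partition. Such functions approximate $c$ uniformly, and the Choquet integral is $1$-Lipschitz for the uniform norm.
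\end{proof}

\end{document}
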